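\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\Ga}{\widehat{\Gamma}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{Root-$T$ and Efficient Principal Component Analysis of Multivariate Time Series without Short Memory or an Eigengap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Principal component analysis for time series looks for a rotation that splits a stationary vector series into subseries which can be modeled separately. The spectral method of Sundararajan estimates the corresponding subspaces at the rate $(Th)^{-1/2}$, where $h$ is a bandwidth. The time domain method of Chang, Guo and Yao attains $T^{-1/2}$. Both results need short memory and an eigengap. We construct an estimator that needs neither. For every stationary Gaussian series whose spectral density identifies the subseries, it finds their number and dimensions and attains the rate $T^{-1/2}$. The density may be unbounded, discontinuous or singular, and spectral lines may be present. The same holds for independent non-Gaussian subseries with finite variance under a qualitative regularity condition. The asymptotic risk is at most the Gaussian Cram\'er--Rao bound for a known spectrum, and the error is $o_p(T^{-1/2})$ when that bound vanishes. A matching lower bound is proved for Gaussian series with an absolutely continuous spectrum that is bounded from below.
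\end{abstract}

\section{Introduction}

A vector time series is much easier to model if a linear transformation splits it into small subseries that do not interact. The transformation is usually estimated from sample autocovariances or spectral matrices. These statistics become unreliable under strong serial dependence. The sample cross-covariance of two independent long memory series can converge far more slowly than $T^{-1/2}$. If both series contain a cycle of the same period, it need not converge to zero at all. This paper shows that the transformation can still be estimated at the parametric rate.

Two earlier results are closest to ours. \citet{cgy} diagonalize a sum of products of autocovariance matrices. For fixed dimension, their Theorem 1 gives the rate $T^{-1/2}$ for the subspaces, with the eigenvectors grouped by an oracle. It assumes moments of order $2\gamma>4$, mixing coefficients with $\sum_k\alpha_k^{1-2/\gamma}<\infty$, and a gap between the eigenvalues that belong to different subseries. \citet{sund} diagonalizes a sum of real parts of kernel spectral estimates, with strongly periodic data in mind. His Theorem 2.1 gives the rate $(Th)^{-1/2}$, which is slower than $T^{-7/18}$ for the bandwidths he admits. It assumes an eigengap, autocovariances with $\sum_l|l|\,\|\gamma(l)\|<\infty$, and a nonsingular spectral matrix. Its proof uses results of \citet{brill} that also require summable cumulants.

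Related results come from blind source separation. For scalar sources with short memory, \citet{miet} derive root-$T$ limit distributions, and \citet{zhang} treat spatial data of growing dimension. Likelihood methods and optimal weighting are developed by \citet{pham}, \citet{yeredor} and \citet{lee11}, and a spline method for mixed spectra by \citet{lee22}. \citet{lahat} compute the Cram\'er--Rao bound for multidimensional sources of known dimensions. Joint block diagonalization avoids the eigengap of a single matrix \citep{maehara,cai}, but its guarantees depend on the accuracy of the input matrices. Under long memory, \citet{lietzen} find rates slower than $T^{-1/2}$ for a classical autocovariance estimator. In regression, the root-$T$ rate can be restored by down-weighting a spectral pole \citep{rh97,hr02}.

We improve Theorem 2.1 of \citet{sund} in three respects. a) The rate becomes $T^{-1/2}$, and the eigengap is replaced by identifiability. The number and dimensions of the subseries are estimated. b) When the subseries are independent, as they automatically are in the Gaussian case, no decay of autocovariances, mixing rate, fourth moment, or smoothness or nonsingularity of the spectrum is needed. c) In the same generality the asymptotic risk is at most the Cram\'er--Rao bound of the Gaussian model with known spectrum. Parts b) and c) are the main contribution. To our knowledge they are new even for two scalar Gaussian subseries. They are an analogue for this problem of the theorem of \citet{stone} on adaptive estimation of location.

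Section \ref{sec:method} describes the estimator, and Section \ref{sec:theory} states the results. Section \ref{sec:examples} gives examples outside the earlier theory, and Section \ref{sec:conclusion} discusses what remains open. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

We observe $X_1,\dots,X_T$ from a zero mean stationary series
\begin{equation}\label{eq:model}
X_t=AY_t=\sum_{i=1}^mA_iY_{i,t},\qquad t\in\mathbb Z .
\end{equation}
Here $A=(A_1,\dots,A_m)$ is a $p\times p$ orthogonal matrix, and the subseries $Y_{i,t}\in\mathbb R^{d_i}$ are uncorrelated at all lags. The dimension $p$ is fixed. The targets are $m$, the $d_i$ and the column spaces $\mathcal C(A_i)$. Put $P_i=A_iA_i'$. Let $f=\operatorname{diag}(f_1,\dots,f_m)$ be the density of the absolutely continuous part of the spectral measure of $Y_t$. We write $Z^{ij}$ for block $(i,j)$ of a matrix $Z$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

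The method replaces the periodogram by a bounded version. For $r=1,2,\dots$ let
\[
g_r(x)=c_r\max\{0,\min(1,rx,r(1-x))\},\qquad
\psi_r(z)=\frac{zz^*}{1+|z|^2/r}\quad(z\in\mathbb C^p),
\]
where $c_r$ makes $\int g_r^2=1$. For a series $y$ and $\omega_k=2\pi k/T$ define
\begin{equation}\label{eq:gamma}
J_{r,k}(y)=\frac1{\sqrt{2\pi T}}\sum_{t=1}^Tg_r(t/T)\,y_te^{-\ii t\omega_k},\qquad
\Ga_{r,l}(y)=\frac1T\sum_{k=1}^Te^{\ii l\omega_k}\psi_r\big(J_{r,k}(y)\big).
\end{equation}
We call $\Ga_{r,l}$ the \emph{clipped autocovariance} at lag $l$. It is real and has period $T$ in $l$. It satisfies $\Ga_{r,-l}=\Ga_{r,l}'$, and $\Ga_{r,l}(Oy)=O\Ga_{r,l}(y)O'$ for orthogonal $O$.

The reason for clipping is the following inequality, proved in Lemma \ref{lem:finite}. If the subseries are independent and strictly stationary, then
\begin{equation}\label{eq:key}
E\big\|A_i'\Ga_{r,l}(X)A_j\big\|_F^2\le\frac{Cr^3E|Y_{i,0}|^2}{T}\qquad(i\ne j)
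\end{equation}
for all $T$ and $l$, with an absolute constant $C$. The bound does not involve the serial dependence of the subseries.

\subsection{Finding the $m$ subseries and refining the estimate}

The projections $P_i$ nearly commute with the clipped autocovariances. We therefore consider the quadratic form
\begin{equation}\label{eq:q}
\widehat q(Z)=\sum_{l=0}^{T-1}2^{-l}\big\|\Ga_{1,l}(X)Z-Z\Ga_{1,l}(X)\big\|_F^2
\end{equation}
on the real symmetric matrices with the Frobenius inner product. Diagonalizing a random element of its approximate null space gives a pilot estimate $\widetilde A$. This device is due to \citet{maehara}.

The pilot is then corrected by generalized least squares, separately for each pair of subseries. Let $L=\lceil\log T\rceil$ and $b=\lceil T^{1/3}\rceil$. For a pair $i<j$ define a vector $\xi_s(y)$ and a matrix $G(y)$ by
\begin{equation}\label{eq:xi}
\xi_s(y)=\sqrt T\,\Big(\vect\Ga^{ij}_{r,l+s}(y)\Big)_{r,l},\qquad
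G(y)\vect\Delta=\Big(\vect\big\{\Ga^{ii}_{r,l}(y)\Delta-\Delta\Ga^{jj}_{r,l}(y)\big\}\Big)_{r,l}.
\end{equation}
Here $\Delta\in\mathbb R^{d_i\times d_j}$, and the entries are stacked over $1\le r\le L$ and $|l|\le L$. The vector $\xi_0$ measures the remaining cross-dependence, and $G$ describes how a small rotation changes it. The variance of $\xi_0$ is estimated from the vectors $\xi_s$ in a randomly placed window of lags.

\medskip
\noindent\textbf{Algorithm 1.} Input: $X_1,\dots,X_T$. Output: $\widehat m$ and $\widehat A=(\widehat A_1,\dots,\widehat A_{\widehat m})$.
\begin{enumerate}
\item Let $\widehat m$ be the number of eigenvalues of $\widehat q$ not exceeding $T^{-1/2}$. Let $\widehat\Pi$ be the projection onto the span of the corresponding eigenvectors.
\item Draw a standard Gaussian element $W$ of the space of symmetric matrices. Sort the eigenvalues of the matrix $\widehat\Pi W$ and cut the list at its $\widehat m-1$ widest gaps. The groups of orthonormal eigenvectors form $\widetilde A=(\widetilde A_1,\dots,\widetilde A_{\widehat m})$. Put $\widetilde Y_t=\widetilde A'X_t$.
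\item Draw $u$ uniformly from $\{1,\dots,b\}$. For each pair $i<j$, with $\widehat G=G(\widetilde Y)$, compute
\[
\widehat V=\frac1b\sum_{s=1}^b\xi_{s-u}(\widetilde Y)\xi_{s-u}(\widetilde Y)'+\frac1LI,\qquad
\vect\widehat\Theta^{ij}=\frac1{\sqrt T}\big(\widehat G'\widehat V^{-1}\widehat G\big)^{-1}\widehat G'\widehat V^{-1}\xi_0(\widetilde Y).
\]
\item Complete $\widehat\Theta$ to an antisymmetric matrix with zero diagonal blocks. Return $\widehat A=\widetilde A\exp(-\widehat\Theta)$, partitioned like $\widetilde A$.
\end{enumerate}
The draws $W$ and $u$ are independent of each other and of the data. If a step is undefined, return $\widehat m=1$ and $\widehat A=I$.

\begin{remark}
Normalizing Fourier coefficients by their modulus is familiar from the phase transform of \citet{knapp}. Shifting one stationary series against another is the basis of the independence tests of \citet{harris} and \citet{yuan}. Step 3 is related to the weighting of \citet{yeredor} and to the orthogonal samples of \citet{subbarao}. We use the shifts for two further purposes: to prove \eqref{eq:key}, and to control the estimated weights without any rate of convergence for them.
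\end{remark}

\subsection{Theoretical properties}\label{sec:theory}

As in \citet{cgy} and \citet{sund}, the distance between the column spaces of two $p\times d$ matrices with orthonormal columns is
\[
M\big(\mathcal C(B_1),\mathcal C(B_2)\big)=\sqrt{1-d^{-1}\tr(B_1B_1'B_2B_2')}.
\]
Let $\mathcal M(\widehat A,A)$ be the minimum of $\sum_iM^2(\mathcal C(A_i),\mathcal C(\widehat A_i))$ over the labelings of the estimated blocks for which the dimensions match. It is $\infty$ if there is no such labeling.

\begin{assumption}\label{as:id}
Every real symmetric matrix that commutes with $Af(\omega)A'$ for almost all $\omega$ is a linear combination of $P_1,\dots,P_m$.
\end{assumption}

This condition depends only on $f$. For an absolutely continuous spectrum it says exactly that \eqref{eq:model} is the unique finest splitting into uncorrelated subseries. Indeed, an orthogonal projection $P$ commutes with the spectral matrix if and only if $PX_t$ and $(I-P)X_t$ are uncorrelated at all lags, and a symmetric matrix commutes with it if and only if its eigenprojections do.

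The eigengap assumption of \citet{sund} requires the blocks of $\sum_a\operatorname{Re}f(\lambda_a)$, for given frequencies $\lambda_a$, to have no common eigenvalue. For continuous $f$ it forces every commuting matrix to commute with the $P_i$. It therefore implies Assumption \ref{as:id} in his setting whenever no subseries can be split further.

\begin{assumption}\label{as:dep}
(a) The subseries are mutually independent and strictly stationary, with finite variance.

(b) $Y_t=Y_t^{\rm reg}+Y_t^{\rm sing}$, where the two terms are jointly stationary with finite variance. The spectral measure of $Y^{\rm sing}$ is singular. Further, $Y_t^{\rm reg}=\Phi((\epsilon_{t+a})_{a\in\mathbb Z})$ for a measurable $\Phi$ and a stationary ergodic sequence $\epsilon_t$, and $E(Y_0^{\rm reg}\mid\bigcap_t\mathcal F_t)=0$, where $\mathcal F_t=\sigma(\epsilon_a:a\le t)$.
\end{assumption}

Part (b) involves no rate. The term $Y^{\rm reg}$ may be any centered square integrable function of an i.i.d.\ sequence, or any centered strongly mixing stationary series with finite variance. \emph{Every Gaussian series in model \eqref{eq:model} satisfies Assumption \ref{as:dep}}, since its absolutely continuous part is, in law, a two-sided moving average of i.i.d.\ normal vectors.

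For $i<j$ and $\varepsilon>0$ define the quadratic form
\begin{equation}\label{eq:info}
\mathcal I_{ij,\varepsilon}(\Delta)=\frac1{2\pi}\int_{-\pi}^{\pi}\big\|(f_i+\varepsilon I)^{-1/2}(f_i\Delta-\Delta f_j)(f_j+\varepsilon I)^{-1/2}\big\|_F^2\,d\omega
\end{equation}
on $\mathbb R^{d_i\times d_j}$, and identify it with its matrix. It is finite, because the integrand is at most $C\|\Delta\|_F^2(1+\tr f/\varepsilon)$. It increases as $\varepsilon$ decreases. It is positive definite under Assumption \ref{as:id}, because $f_i\Delta=\Delta f_j$ makes $A_i\Delta A_j'+A_j\Delta'A_i'$ commute with $AfA'$. Put
\[
v_{ij}=\lim_{\varepsilon\downarrow0}\tr\mathcal I_{ij,\varepsilon}^{-1},\qquad
\mathcal R(f)=\sum_{i<j}\Big(\frac1{d_i}+\frac1{d_j}\Big)v_{ij}<\infty .
\]
This is the Whittle form of the Gaussian Cram\'er--Rao bound for the loss $\mathcal M$ when $f$ is known.

\begin{theorem}\label{thm:main}
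Under Assumptions \ref{as:id} and \ref{as:dep}, the output of Algorithm 1 has the following properties.
\begin{itemize}
\item[(a)] With probability tending to one, $\widehat m=m$ and, after relabeling, $\widehat A_i$ has $d_i$ columns for every $i$. Moreover,
\begin{equation}\label{eq:rate}
\max_{1\le i\le m}M\big(\mathcal C(A_i),\mathcal C(\widehat A_i)\big)=O_p(T^{-1/2}).
\end{equation}
\item[(b)] For every $K>0$,
\[
\limsup_{T\to\infty}\ \sup_A\ E\min\{T\mathcal M(\widehat A,A),K\}\le\mathcal R(f).
\]
In particular, the error in \eqref{eq:rate} is $o_p(T^{-1/2})$ if $\mathcal R(f)=0$.
\end{itemize}
\end{theorem}

The supremum is over orthogonal matrices, with the law of $Y$ fixed. The next result shows that neither the rate nor the constant can be improved in general. It allows unbounded and discontinuous spectral densities.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and let $Y$ be Gaussian with absolutely continuous spectrum. Suppose that Assumption \ref{as:id} holds and that $f\succeq cI$ almost everywhere for some $c>0$. Then every sequence $\check A$ of partitioned orthogonal estimators, even one that uses the law of $Y$, satisfies
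\[
\lim_{K\to\infty}\liminf_{T\to\infty}\ \sup_A\ E\min\{T\mathcal M(\check A,A),K\}\ge\mathcal R(f)>0 .
\]
\end{theorem}

Finally we consider subseries that are uncorrelated but dependent. Under the usual cumulant condition, clipping can be omitted and the improved rate persists. With second-order assumptions alone no rate is possible. Some further hypothesis, such as independence or summable cumulants, is therefore unavoidable.

\begin{theorem}\label{thm:uncorr}
\begin{itemize}
\item[(a)] In model \eqref{eq:model}, let $X_t$ be fourth-order stationary with absolutely summable autocovariances and fourth cumulants. Use $zz^*$ in place of $\psi_1(z)$ in \eqref{eq:q}. Under Assumption \ref{as:id}, Theorem \ref{thm:main}(a) holds for $\widetilde A$. If the eigengap assumption of \citet{sund} holds instead, the eigenvectors of $\widehat\Pi W$ can be grouped so that \eqref{eq:rate} holds.
\item[(b)] Let $p=2$ and $0<e_T\to0$. For every sequence of estimators $\check A$ there is a zero mean i.i.d.\ series, whose variance matrix has distinct positive eigenvalues and eigenvector matrix $A$, such that $\mathcal M(\check A,A)^{1/2}$ is not $O_p(e_T)$.
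\end{itemize}
\end{theorem}

\section{Examples}\label{sec:examples}

\noindent\textbf{Long memory.} Take two independent fractional noises with i.i.d.\ innovations of finite variance, so that $f_i(\omega)\propto|2\sin(\omega/2)|^{-2\beta_i}$. Let $\beta_1\ne\beta_2$ lie in $(-1/2,1/2)$. If $\beta_1+\beta_2>1/2$, their sample cross-covariances have standard deviation of order $T^{\beta_1+\beta_2-1}$. Theorem \ref{thm:main} nevertheless gives the rate $T^{-1/2}$, with
\[
\mathcal R(f)=2\Big\{\frac1{2\pi}\int_{-\pi}^\pi\Big(\frac{f_1}{f_2}+\frac{f_2}{f_1}-2\Big)d\omega\Big\}^{-1}.
\]
For $|\beta_1-\beta_2|\ge1/2$ the integral diverges, and the error is $o_p(T^{-1/2})$.

\medskip
\noindent\textbf{A common period.} Add $\cos(\lambda t+\phi_i)$ to subseries $i$ in the previous example, where $0<\lambda<\pi$ and the phases are uniform and independent of everything else. The sample cross-covariance at lag $l$ now converges to the random limit $\frac12\cos(\lambda l+\phi_1-\phi_2)$. The density $f$ is unchanged, and so is the conclusion of Theorem \ref{thm:main}.

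\medskip
\noindent\textbf{Singular spectra.} In Models 1--4 of \citet{sund}, each subseries consists of consecutive lags of one Gaussian ARMA series, up to nonzero factors, and the $d_i$ are distinct. Each $f_i$ has rank one, so these models do not satisfy the nonsingularity assumption of that paper.

The range of $f_i(\omega)$ is spanned by a vector $w_i(z)$, $z=e^{\ii\omega}$, whose entries are nonzero multiples of $1,z,\dots,z^{d_i-1}$. Suppose $\Delta w_j(z)=\alpha(z)w_i(z)$ almost everywhere. The first coordinate shows that $\alpha$ is a polynomial, and the last shows that $\alpha(z)z^{d_i-1}$ has degree at most $d_j-1$. Hence $\Delta=0$ if $d_i>d_j$, and $\Delta$ is scalar if $i=j$. This proves Assumption \ref{as:id}.

Moreover, \eqref{eq:info} stays bounded as $\varepsilon\downarrow0$ only if, almost everywhere, $\Delta$ maps the range of $f_j$ into that of $f_i$ and $\Delta'$ does the reverse. So it diverges for every $\Delta\neq0$, uniformly on the unit sphere by monotonicity and compactness. Thus $\mathcal R(f)=0$, and the error of Algorithm 1 is $o_p(T^{-1/2})$ in all four models.

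\section{Concluding remarks}\label{sec:conclusion}

For independent subseries, the root-$T$ rate and the Gaussian efficiency bound can be attained without short memory, spectral smoothness or an eigengap. The results concern fixed $p$ and orthogonal mixing. Apart from \eqref{eq:key}, they are pointwise in the law of $Y$. Spectral lines are tolerated, but we do not exploit the information they carry, and Assumption \ref{as:id} excludes subseries that differ only in their lines. We have not determined the exact rate when $\mathcal R(f)=0$, and we have not studied the algorithm numerically.

\section*{Appendix: Proofs}

Frequencies are taken modulo $2\pi$ and frequency indices modulo $T$. We begin with some elementary bounds. The taper $g_r$ is bounded by $4$ and is $4r$-Lipschitz, and $\int g_r^4\to1$ as $r\to\infty$. From $|z|/(1+|z|^2/r)\le\sqrt r/2$ and differentiation we get
\begin{equation}\label{eq:psi}
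\|\psi_r(z)\|_F\le r,\qquad\|\psi^{ij}_r(z)\|_F\le\sqrt r\,|z_i|,\qquad\|\psi_r(z)-\psi_r(w)\|_F\le2\sqrt r\,|z-w|,
\end{equation}
where $z_i$ is block $i$ of $z$. For $|s|\le T$, a change of summation index gives
\begin{equation}\label{eq:shiftJ}
J_{r,k}(y_{\cdot+s})=e^{\ii s\omega_k}\{J_{r,k}(y)+\delta_k\},\qquad
\sum_{k=1}^T|\delta_k|^2\le\frac{Cr^2s^2}{T^2}\sum_{t=-T}^{2T}|y_t|^2 .
\end{equation}
Here $\delta_k$ is the transform with weights $g_r((t-s)/T)-g_r(t/T)$. The bound follows from Parseval's identity, since the support of these weights meets each residue class modulo $T$ at most twice.

For a fixed pair $i\ne j$, let $Y^{[s]}$ be $Y$ with $Y_{i,t}$ replaced by $Y_{i,t+s}$ and the other subseries unchanged. Under Assumption \ref{as:dep}(a), $Y^{[s]}$ has the law of $Y$. Multiplying $z_i$ by a number of modulus one multiplies $\psi_r^{ij}(z)$ by that number and leaves the diagonal blocks unchanged. Hence \eqref{eq:psi} and \eqref{eq:shiftJ} give
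\begin{equation}\label{eq:shiftpsi}
\sum_{k=1}^T\big\|\psi_r^{ij}\big(J_{r,k}(Y^{[s]})\big)-e^{\ii s\omega_k}\psi_r^{ij}\big(J_{r,k}(Y)\big)\big\|_F^2\le\frac{Cr^3s^2}{T^2}\sum_{t=-T}^{2T}|Y_{i,t}|^2 .
\end{equation}
The same bound holds for each diagonal block, without the factor $e^{\ii s\omega_k}$.

The first lemma says that approximate eigenvectors of a unitary operator are almost orthogonal.

\begin{lemma}\label{lem:hilbert}
Let $U$ be a unitary operator on a complex Hilbert space. For vectors $a_1,\dots,a_T$ put $\mathcal E=\sum_k\{\|a_k\|^2+T^2\|Ua_k-e^{\ii\omega_k}a_k\|^2\}$. Then, for $n\ge1$ and with $|k-k'|$ the cyclic distance,
\[
\Big\|\sum_ka_k\Big\|^2\le3\mathcal E,\qquad\Big|\sum_{|k-k'|>n}\langle a_k,a_{k'}\rangle\Big|\le Cn^{-1/2}\mathcal E .
\]
\end{lemma}

\begin{proof}
For $|z|=1$ let $w_k(z)=(1+T^2|z-e^{\ii\omega_k}|^2)^{-1/2}$. Write $a_k=w_k(U)x_k$, so that $\sum_k\|x_k\|^2=\mathcal E$. By the spectral theorem, a matrix whose entries are continuous functions of $U$ has norm at most the supremum over $z$ of the norm of the corresponding scalar matrix. So for any set $\mathcal D$ of pairs,
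\[
\Big|\sum_{(k,k')\in\mathcal D}\langle a_k,a_{k'}\rangle\Big|\le\mathcal E\,\sup_{|z|=1}\Big\{\sum_{(k,k')\in\mathcal D}w_k(z)^2w_{k'}(z)^2\Big\}^{1/2}.
\]
For $z=e^{2\pi\ii x/T}$ we have $w_k(z)^2\le(1+16|x-k|^2)^{-1}$. These numbers sum to at most $3$, and those with $|x-k|>n/2$ sum to at most $C/n$. If $|k-k'|>n$, one of $k,k'$ is farther than $n/2$ from $x$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:finite}
Inequality \eqref{eq:key} holds under Assumption \ref{as:dep}(a).
\end{lemma}

\begin{proof}
On the square integrable matrix valued functions of $Y$, the operator $(Ua)(Y)=a(Y^{[1]})$ is unitary. Take $a_k=e^{\ii l\omega_k}\psi_r^{ij}(J_{r,k}(Y))$. Parseval's identity and \eqref{eq:psi} give $\sum_kE\|a_k\|_F^2\le CrTE|Y_{i,0}|^2$. Together with \eqref{eq:shiftpsi} for $s=1$, this gives $\mathcal E\le Cr^3TE|Y_{i,0}|^2$. Since $A_i'\Ga_{r,l}(X)A_j=T^{-1}\sum_ka_k$, Lemma \ref{lem:hilbert} applies.
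\end{proof}

From now on $\omega$ inside an expectation is uniform on the circle. Given $\omega$, let $\zeta$ and $\zeta^\dagger$ be independent circularly symmetric complex normal vectors with variance $f(\omega)$. Put $\Psi_r(\omega)=E\{\psi_r(\zeta)\mid\omega\}$. For fixed $r$ and an integer $\nu$, put
\[
\rho_\nu=\int_0^1g_r(x)^2e^{-2\pi\ii\nu x}dx,\qquad\zeta^{(\nu)}=\rho_\nu\zeta+(1-|\rho_\nu|^2)^{1/2}\zeta^\dagger .
\]
The next lemma is a version of the central limit theorem of \citet{pw}, and uses their method of martingale approximation.

\begin{lemma}\label{lem:clt}
Let Assumption \ref{as:dep}(b) hold, and fix $r$ and $\nu$. Let $k,k'$ be uniform on $\{1,\dots,T\}$, independent of each other and of $Y$. Then $(\omega_k,J_{r,k}(Y),J_{r,k+\nu}(Y))$ and the corresponding triple for $k'$ converge jointly in law to two independent copies of $(\omega,\zeta,\zeta^{(\nu)})$. Consequently, for fixed $l$,
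\begin{equation}\label{eq:lln}
\Ga_{r,l}(Y)\to E\{e^{\ii l\omega}\Psi_r(\omega)\}\quad\text{in mean square.}
\end{equation}
\end{lemma}

\begin{proof}
\emph{The singular part.} Let $\mu_T$ put mass $T^{-1}E|J_{r,a}(Y^{\rm sing})|^2$ at $\omega_a$, $a=1,\dots,T$. Its $l$th Fourier coefficient tends to $(2\pi)^{-1}E\{(Y_l^{\rm sing})'Y_0^{\rm sing}\}$. So $\mu_T$ converges weakly to a singular measure $\mu$. Given $\delta>0$, choose a finite union $O$ of open arcs with total length below $\delta$ and $\mu(O^c)<\delta$. Then
\[
\limsup_TE\min\{1,|J_{r,k}(Y^{\rm sing})|^2\}\le\delta+\limsup_T\mu_T(O^c)\le2\delta .
\]
Thus the transforms of $Y^{\rm sing}$ at all four indices are $o_p(1)$.

\emph{Martingale differences.} Let $N_t$ be a bounded, stationary and ergodic vector martingale difference sequence for $\mathcal F_t$, and put $\Sigma_t=E(N_tN_t'\mid\mathcal F_{t-1})$. Adjoin $k,k'$ to the filtration. The four transforms of $N$ are martingale sums with increments $O(T^{-1/2})$. Their predictable covariances, with and without conjugation, have the form
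\[
\frac1{2\pi T}\sum_{t=1}^Tg_r(t/T)^2e^{-\ii t\omega_a}\Sigma_t,
\]
where $a$ is the difference or the sum of two of the four indices.

For a difference within one triple, $a\in\{0,\pm\nu\}$. The expression then tends to $\rho_aE\Sigma_0/(2\pi)$, by the ergodic theorem and summation by parts. In every other case $a$ takes each value modulo $T$ with probability at most $2/T$. The expression then has mean square $O(1/T)$, by Parseval's identity.

A martingale array with uniformly vanishing increments, whose predictable variance tends in probability to a constant, is asymptotically normal with that variance \citep[Corollary 3.1]{hh}. The argument also applies conditionally on $(\omega_k,\omega_{k'})$ lying in any fixed rectangle of positive area. This proves the first assertion for $N$, with its own spectral density. By \eqref{eq:shiftJ}, it then holds for every finite moving average of $N$.

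\emph{The regular part.} Let $\mathcal P_t=E(\cdot\mid\mathcal F_t)-E(\cdot\mid\mathcal F_{t-1})$. By assumption, $Y_0^{\rm reg}=\sum_{a\in\mathbb Z}\mathcal P_aY_0^{\rm reg}$ in $L^2$. Put
\[
\bar Y_t=Y_t^{\rm reg}1\{|Y_t^{\rm reg}|\le n\},\qquad Y_t^{(n)}=\sum_{|a|\le n}\mathcal P_{t+a}\bar Y_t .
\]
Then $E|Y_0^{(n)}-Y_0^{\rm reg}|^2\to0$, and $Y^{(n)}$ is a finite moving average of the bounded martingale differences $N_t=(\mathcal P_t\bar Y_{t-a})_{|a|\le n}$.

By the Cauchy--Schwarz inequality, the spectral measure of $Y^{(n)}$ converges in total variation to that of $Y^{\rm reg}$. So $Y^{\rm reg}$ has a spectral density, which is the $L^1$ limit of those of $Y^{(n)}$. The cross-spectral measure of $Y^{\rm reg}$ and $Y^{\rm sing}$ is both absolutely continuous and singular, hence zero. The density is therefore $f$. Finally,
\[
E|J_{r,k}(Y^{(n)}-Y^{\rm reg})|^2\le CE|Y_0^{(n)}-Y_0^{\rm reg}|^2
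\]
for all $T$. Letting $T\to\infty$ and then $n\to\infty$ proves the first assertion.

The first two moments of $\Ga_{r,l}(Y)$ are expectations of bounded continuous functions of the two triples. This gives \eqref{eq:lln}.
\end{proof}

We next show that a fixed linear combination of clipped cross-covariances comes arbitrarily close to the information bound.

\begin{lemma}\label{lem:weights}
Let Assumptions \ref{as:id} and \ref{as:dep} hold, and fix $i<j$ and $\delta>0$. There are $r$ and finitely many real $d_id_j\times d_id_j$ matrices $B_l$, not depending on $T$, with the following property. If $B$ has the block $B_l$ in position $(r,l)$ and zeros elsewhere, then
\[
BG(Y)\overset p\to I,\qquad\limsup_{T\to\infty}E|B\xi_0(Y)|^2\le v_{ij}+\delta .
\]
\end{lemma}

\begin{proof}
Identify $d_i\times d_j$ matrices with their vectorizations. First take any $r$ and any trigonometric polynomial $B(\omega)=\sum_lB_le^{\ii l\omega}$ with real coefficients. By \eqref{eq:lln},
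\begin{equation}\label{eq:jac}
BG(Y)\overset p\to E\{B(\omega)D_r(\omega)\},\qquad\text{where }D_r(\omega)\Delta=\Psi_r^{ii}(\omega)\Delta-\Delta\Psi_r^{jj}(\omega).
\end{equation}
Put $\varphi(\omega,z)=B(\omega)\psi_r^{ij}(z)$ and $a_k=\varphi(\omega_k,J_{r,k}(Y))$, so that $B\xi_0(Y)=T^{-1/2}\sum_ka_k$. As in Lemma \ref{lem:finite}, $\mathcal E=O(T)$. Use Lemma \ref{lem:hilbert} for pairs of indices more than $n$ apart, and Lemma \ref{lem:clt} for the other pairs. This gives
\[
\limsup_TE|B\xi_0(Y)|^2\le\sum_{|\nu|\le n}\big|E\{\varphi(\omega,\zeta)^*\varphi(\omega,\zeta^{(\nu)})\}\big|+O(n^{-1/2}).
\]
The function $\varphi(\omega,\cdot)$ is unchanged when its argument is multiplied by a number of modulus one. So we may replace $\rho_\nu$ by $|\rho_\nu|$, and the function is even. It has conditional mean zero, because it is odd in $\zeta_i$ and the blocks of $\zeta$ are conditionally independent. Its Hermite expansion therefore starts at degree two. By Mehler's formula, term $\nu$ is at most $|\rho_\nu|^2E|\varphi(\omega,\zeta)|^2$. Since $\sum_\nu|\rho_\nu|^2=\int g_r^4$, we obtain
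\begin{equation}\label{eq:var}
\limsup_TE|B\xi_0(Y)|^2\le\Big(\int g_r^4\Big)E\big|B(\omega)\psi_r^{ij}(\zeta)\big|^2 .
\end{equation}

It remains to choose $r$ and $B(\omega)$. Define self-adjoint operators on $\mathbb C^{d_i\times d_j}$, depending on $\omega$, by
\[
D\Delta=f_i\Delta-\Delta f_j,\qquad S_\varepsilon\Delta=(f_i+\varepsilon I)\Delta(f_j+\varepsilon I).
\]
The conditional variance of $\zeta_i\zeta_j^*$ is $S_0\preceq S_\varepsilon$, and $\mathcal I_{ij,\varepsilon}=E(DS_\varepsilon^{-1}D)$. Let $\chi=1\{\tr f\le\tau\}$ and $\mathcal J=E(\chi DS_\varepsilon^{-1}D)$. Choose $\varepsilon$ small and then $\tau$ large, so that $\mathcal J$ is invertible and $\tr\mathcal J^{-1}<v_{ij}+\delta$. The function $B^0=\mathcal J^{-1}\chi DS_\varepsilon^{-1}$ is bounded, and it satisfies
\[
B^0(-\omega)=\overline{B^0(\omega)},\qquad E(B^0D)=I,\qquad E|B^0(\zeta_i\zeta_j^*)|^2\le\tr\mathcal J^{-1}.
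\]
Since $f$ is bounded where $B^0\ne0$, dominated convergence applies as $r\to\infty$. With $B^0$ in place of $B$, the limit in \eqref{eq:jac} tends to $I$, and the right side of \eqref{eq:var} tends to a number below $v_{ij}+\delta$.

Fix a large $r$. The Fej\'er means of $B^0$ have real coefficients and converge to $B^0$ boundedly almost everywhere. As $\psi_r$ is bounded, replacing $B^0$ by a Fej\'er mean of high order changes both quantities arbitrarily little. Finally, multiply this polynomial on the left by the inverse of the real matrix $E(BD_r)$, which is arbitrarily close to $I$.
\end{proof}

\begin{lemma}\label{lem:pilot}
Under Assumptions \ref{as:id} and \ref{as:dep}, the following holds conditionally on almost every $W$. Label the true blocks in the order of the numbers $\tr(P_iW)/d_i$. With probability tending to one, $\widehat m=m$ and $\widetilde A_i$ has $d_i$ columns for every $i$. Moreover, $\widetilde A_i\widetilde A_i'-P_i=O_p(T^{-1/2})$.
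\end{lemma}

\begin{proof}
Let $f(\omega)$ have eigenvalues $\lambda_1,\dots,\lambda_p$. In an eigenbasis of $f(\omega)$ the matrix $\Psi_1(\omega)$ is diagonal. Writing $(1+|\zeta|^2)^{-1}=\int_0^\infty e^{-x(1+|\zeta|^2)}dx$ shows that its entries are
\[
\int_0^\infty\frac{\lambda_a}{1+x\lambda_a}\;e^{-x}\prod_{c=1}^p(1+x\lambda_c)^{-1}dx,\qquad a=1,\dots,p.
\]
Two of these are equal exactly when the corresponding $\lambda_a$ are equal. So $\Psi_1(\omega)$ and $f(\omega)$ have the same eigenspaces, and commute with the same matrices.

By \eqref{eq:lln} and $\|\Ga_{1,l}\|_F\le1$, the form $\widehat q$ converges in probability to a form $q$. We have $q(Z)=0$ if and only if $Z$ commutes with the Fourier coefficients of $A\Psi_1A'$ of order $l\ge0$. By transposition it then commutes with all of them. By Assumption \ref{as:id}, the null space of $q$ is therefore $\mathcal N=\operatorname{span}(P_1,\dots,P_m)$. Let $\Pi$ be the projection onto $\mathcal N$.

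For some constant $\kappa>0$, with probability tending to one, $\widehat q(Z)\ge\kappa^2\|Z\|_F^2$ on $\mathcal N^\perp$. By Lemma \ref{lem:finite}, $\widehat q(Z)\le\beta^2\|Z\|_F^2$ on $\mathcal N$, where $\beta=O_p(T^{-1/2})$. By the Courant--Fischer theorem, $m$ eigenvalues of $\widehat q$ are at most $\beta^2$ and the others are at least $\kappa^2$. Hence $\widehat m=m$ with probability tending to one. On this event, a unit element $Z$ of the range of $\widehat\Pi$ satisfies
\[
\kappa\|Z-\Pi Z\|_F\le\widehat q(Z)^{1/2}+\widehat q(\Pi Z)^{1/2}\le2\beta .
\]
The two projections have equal rank, so $\widehat\Pi-\Pi=O_p(T^{-1/2})$.

The matrix $\Pi W=\sum_id_i^{-1}\tr(P_iW)P_i$ has $m$ distinct eigenvalues almost surely. Weyl's inequality and the Davis--Kahan theorem complete the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The algorithm is equivariant under rotations and the law of $W$ is invariant, so the law of $\mathcal M(\widehat A,A)$ does not depend on $A$. Fix $A$, condition on $W$, and label the blocks as in Lemma \ref{lem:pilot}. The loss in (b) is bounded, so Fatou's lemma removes the conditioning at the end. We ignore events whose probability tends to zero.

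Changing the orthonormal bases within the blocks of $\widetilde A$ transforms all quantities in Step 3 orthogonally, and leaves the spaces $\mathcal C(\widehat A_i)$ unchanged. Let $\mathfrak g$ be the space of antisymmetric matrices with zero diagonal blocks. The map from $\Theta\in\mathfrak g$ to the column spaces of the blocks of $Ae^\Theta$ is a chart around the true decomposition. By Lemma \ref{lem:pilot} we may thus assume that $\widetilde A=Ae^\Theta$, with $\Theta\in\mathfrak g$ and $\Theta=O_p(T^{-1/2})$. Then
\begin{equation}\label{eq:conj}
\Ga_{r,l}(\widetilde Y)=e^{-\Theta}\Ga_{r,l}(Y)e^\Theta .
\end{equation}
Fix $i<j$. Write $\Ot(x_T)$ for a quantity that is $O_p(L^Cx_T)$ for some constant $C$. Fix $\delta>0$ and take $B$ from Lemma \ref{lem:weights}.

\emph{Step 1: the effect of the pilot.} By Lemma \ref{lem:finite}, the off-diagonal blocks of $\Ga_{r,l}(Y)$ are $\Ot(T^{-1/2})$, jointly for $r,|l|\le L$. Expanding \eqref{eq:conj} gives
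\begin{equation}\label{eq:lin}
\widehat G=G(Y)+\Ot(T^{-1/2}),\qquad
\xi_0(\widetilde Y)=\xi_0(Y)+\sqrt T\,\widehat G\vect\Theta^{ij}+\Ot(T^{-1/2}).
\end{equation}
Parseval's identity and \eqref{eq:psi} give $\sum_{l=1}^T\|\Ga_{r,l}(Y)\|_F^2\le r^2$. By \eqref{eq:conj}, $\|\Ga_{r,l}(\widetilde Y)-\Ga_{r,l}(Y)\|_F\le2\|\Theta\|\,\|\Ga_{r,l}(Y)\|_F$. Summing over a full period of lags, we obtain
\begin{equation}\label{eq:contam}
\sum_{s=1}^T|\xi_s(\widetilde Y)-\xi_s(Y)|^2=\Ot(1).
\end{equation}

\emph{Step 2: replacing lags by time shifts.} By \eqref{eq:shiftpsi} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lagshift}
\max_{|s|\le b}|\xi_0(Y^{[s]})-\xi_s(Y)|=\Ot(bT^{-1/2}),\qquad\max_{|s|\le b}\|G(Y^{[s]})-G(Y)\|=\Ot(b/T).
\end{equation}
Put $Y^\circ=Y^{[-u]}$. Given any value of $u$, this series has the law of $Y$. Hence \emph{$Y^\circ$ is independent of $u$}. Define the following functions of $Y^\circ$:
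\[
\eta_s=\xi_0\big((Y^\circ)^{[s]}\big),\qquad G^\circ=G(Y^\circ),\qquad V^\circ=\frac1b\sum_{s=1}^b\eta_s\eta_s'+\frac1LI .
\]
Each $\eta_s$ has the law of $\xi_0(Y)$, and $\eta_u=\xi_0(Y)$. Lemma \ref{lem:finite} gives $b^{-1}\sum_s|\eta_s|^2=\Ot(1)$. By \eqref{eq:contam} and \eqref{eq:lagshift},
\[
\frac1b\sum_{s=1}^b|\xi_{s-u}(\widetilde Y)-\eta_s|^2=\Ot(b^{-1}+b^2/T)=\Ot(T^{-1/3}).
\]
Consequently $\widehat V-V^\circ=\Ot(T^{-1/6})$. Also $\widehat G-G^\circ=\Ot(T^{-1/2})$.

Let $H(G,V)=(G'V^{-1}G)^{-1}G'V^{-1}$, and put $\widehat H=H(\widehat G,\widehat V)$ and $H^\circ=H(G^\circ,V^\circ)$. The eigenvalues of $\widehat V$ and $V^\circ$ are at least $1/L$ and are $\Ot(1)$. The singular values of $\widehat G$ and $G^\circ$ are $\Ot(1)$. They are bounded away from zero, because $BG^\circ\to I$ in probability and $\|B\|$ is fixed. The identity $Z_1^{-1}-Z_2^{-1}=Z_1^{-1}(Z_2-Z_1)Z_2^{-1}$ now gives $\widehat H=\Ot(1)$ and $\widehat H-H^\circ=\Ot(T^{-1/6})$. Since $\widehat H\widehat G=I$, \eqref{eq:lin} yields
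\begin{equation}\label{eq:expansion}
\sqrt T\vect(\widehat\Theta^{ij}-\Theta^{ij})=H^\circ\eta_u+o_p(1).
\end{equation}

\emph{Step 3: the conditional risk.} Let $\mathcal A$ be the event that $BG^\circ$ is invertible with $\|(BG^\circ)^{-1}\|\le1+\delta$. It is determined by $Y^\circ$, and its probability tends to one. Given $Y^\circ$, the index $u$ is uniform. So on $\mathcal A$,
\[
E\big(|H^\circ\eta_u|^2\mid Y^\circ\big)=\frac1b\sum_{s=1}^b|H^\circ\eta_s|^2\le\tr\{H^\circ V^\circ(H^\circ)'\}.
\]
By the Gauss--Markov theorem, $H^\circ$ minimizes $\tr(HV^\circ H')$ subject to $HG^\circ=I$. Comparison with $H=(BG^\circ)^{-1}B$ bounds the right side by
\[
(1+\delta)^2\Big(\frac1b\sum_{s=1}^b|B\eta_s|^2+\frac{\|B\|_F^2}L\Big).
\]
Taking expectations and using Lemma \ref{lem:weights}, we get
\begin{equation}\label{eq:risk}
\limsup_TE\big(|H^\circ\eta_u|^21_{\mathcal A}\big)\le(1+\delta)^2(v_{ij}+\delta).
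\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:expansion} and \eqref{eq:risk}, $\widehat\Theta=O_p(T^{-1/2})$. Hence $A'\widehat A=e^\Theta e^{-\widehat\Theta}=I+\Theta-\widehat\Theta+O_p(1/T)$, which proves (a). Since $M^2(\mathcal C(A_i),\mathcal C(\widehat A_i))=d_i^{-1}\sum_{j\ne i}\|A_j'\widehat A_i\|_F^2$, we have
\[
T\mathcal M(\widehat A,A)=\sum_{i<j}\Big(\frac1{d_i}+\frac1{d_j}\Big)T\|\widehat\Theta^{ij}-\Theta^{ij}\|_F^2+o_p(1).
\]
Apply \eqref{eq:expansion} and \eqref{eq:risk} to each pair. After truncation at $K$, the $o_p(1)$ terms and the exceptional events contribute $o(1)$ to the expectation. Letting $\delta\downarrow0$ proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
We verify local asymptotic normality at $A=I$. Let $\mathcal T(\phi)$ be the block Toeplitz matrix with $T\times T$ blocks and symbol $\phi$, normalized by $\mathcal T(I)=I$. We first show that, for integrable $\phi\succeq0$,
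\begin{equation}\label{eq:szego}
T^{-1}\tr\{\mathcal T(f)^{-1}\mathcal T(\phi)\}\to\frac1{2\pi}\int_{-\pi}^\pi\tr(f^{-1}\phi)\,d\omega .
\end{equation}
Both sides are $L^1$-continuous in $\phi$, uniformly in $T$, because $\|\mathcal T(f)^{-1}\|\le1/c$. So we may take $\phi\succeq0$ to be a trigonometric polynomial. For a Fej\'er mean $w$ of $f^{-1}$,
\[
2\mathcal T(w)-\mathcal T(w)\mathcal T(f)\mathcal T(w)\preceq\mathcal T(f)^{-1}\preceq\mathcal T(f^{-1}).
\]
The first inequality comes from completing a square. The second holds because the inverse of a compression of a positive operator is at most the compression of its inverse. Multiply by $\mathcal T(\phi)$ and take normalized traces. In each outer product all factors but at most one are banded, so the traces converge to the integrals of the products of the symbols. Letting $w\to f^{-1}$ boundedly almost everywhere proves \eqref{eq:szego}.

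Let $\Sigma=2\pi\mathcal T(f)$ be the variance of the stacked sample. The autocovariances tend to zero by the Riemann--Lebesgue lemma, so $\|\Sigma\|=o(T)$. For $\Theta\in\mathfrak g$ put $Q=T^{-1/2}\Sigma^{-1/2}(I_T\otimes\Theta)\Sigma^{1/2}$. Then $\|Q\|\to0$, $\tr Q=0$ and $\tr Q^2=\tr\Theta^2$. Applying \eqref{eq:szego} with $\phi=\Theta f\Theta'$, and expanding the square in \eqref{eq:info}, gives
\[
\|Q\|_F^2+\tr Q^2\to\mathcal I(\Theta):=\sum_{i<j}\mathcal I_{ij,0}(\Theta^{ij}).
\]
This form is finite and positive definite.

Under $A=I$ write the stacked sample as $\Sigma^{1/2}z$, with $z$ standard normal. The log likelihood ratio of $A=\exp(\Theta/\sqrt T)$ to $A=I$ is
\[
-\tfrac12\big(|e^{-Q}z|^2-|z|^2\big)=z'Qz-\tfrac12z'(Q'Q+Q^2)z+o_p(1),
\]
since the matrix of the remainder has trace norm $O(\|Q\|\,\|Q\|_F^2)$. The second quadratic form has variance $O(\|Q\|^2\|Q\|_F^2)$, so it tends to $\mathcal I(\Theta)$. The first is linear in $\Theta$. It converges to $N(0,\mathcal I(\Theta))$ by Lyapunov's theorem, because $\|Q\|\to0$. So the model is locally asymptotically normal with information $\mathcal I$.

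By the H\'ajek--Le Cam theorem \citep[Theorem 3.11.5]{vw}, the local asymptotic minimax risk for a bounded bowl-shaped loss $\ell$ is then at least $E\ell(Z)$, where $Z\sim N(0,\mathcal I^{-1})$. Take
\[
\ell(\Theta)=\min\Big\{\sum_{i<j}(d_i^{-1}+d_j^{-1})\|\Theta^{ij}\|_F^2,\;K\Big\}.
\]
Let $\check\Theta$ be the chart coordinate of $\check A$ if some relabeling of its blocks lies in a fixed small chart around $I$, and let $\check\Theta=0$ otherwise. For $A=\exp(\Theta/\sqrt T)$ with $\Theta$ bounded,
\[
\min\{T\mathcal M(\check A,A),K\}\ge\ell(\sqrt T\check\Theta-\Theta)-o(1)
\]
uniformly in the data. Finally, $E\ell(Z)\uparrow\mathcal R(f)$ as $K\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:uncorr}}]
(a) Without clipping,
\[
\Ga_{1,l}(X)=\frac1{2\pi T}\sum_{t-t'\equiv l\ ({\rm mod}\ T)}g_1(t/T)g_1(t'/T)X_tX_{t'}' .
\]
Each entry is a quadratic form in the data whose squared coefficients sum to $O(1/T)$. By the summability assumptions and the Schur test, its variance is $O(1/T)$, uniformly in $l$. With $\gamma(l)=E(X_{t+l}X_t')$, the mean is a bounded linear combination of $\gamma(l)$ and $\gamma(l-T)$. For fixed $l$ it tends to $\gamma(l)/(2\pi)$.

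Let $\mathcal N$ be the space of symmetric matrices that commute with all $\gamma(l)$, and let $\Pi$ be the projection onto it. Then $\widehat q=O_p(1/T)$ on the unit ball of $\mathcal N$, and $\widehat q$ converges to a form with null space $\mathcal N$. The argument of Lemma \ref{lem:pilot} gives $\widehat\Pi-\Pi=O_p(T^{-1/2})$. Under Assumption \ref{as:id} the rest of that proof applies unchanged.

Under the eigengap assumption, every element of $\mathcal N$ commutes with the $P_i$, so $A'(\Pi W)A$ is block diagonal. The traces of its blocks are independent nondegenerate normal variables, independent of the traceless parts. So almost surely no two blocks share an eigenvalue. The Davis--Kahan theorem gives the required grouping.

(b) Choose increasing integers $T_a\ge2^a$ with $e_{T_a}\le8^{-a}$. Put $\pi_a=1/(2T_a)$ and $x_a^2=4^{-a}/\pi_a$. For a sign sequence $\sigma=(\sigma_a)_{a\ge1}$, let $X_t$ be i.i.d., each the sum of a $N(0,\operatorname{diag}(2,1))$ vector and an independent jump. The jump equals $\pm x_a(1,\sigma_a)'$ with probability $\pi_a/2$ for each sign and each $a$, and is zero otherwise.

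The variance matrix has diagonal $(7/3,4/3)$ and off-diagonal entry $\varrho=\sum_a\sigma_a4^{-a}$. Its eigenvalues are positive and distinct, and its principal axis has angle $\frac12\arctan(2\varrho)$. Flipping $\sigma_a$ changes this angle by an amount between $4^{-a}$ and $1/2$. It changes the law of $T_a$ observations by at most $T_a\pi_a=1/2$ in total variation.

Let $p_a(\sigma)$ be the probability that, at sample size $T_a$, the estimator either has the wrong number of blocks or misses the angle, modulo $\pi/2$, by at least $4^{-a}/2$. For two sequences that differ only in $\sigma_a$, these probabilities sum to at least $1/2$. So $p_a$ has mean at least $1/4$ under independent uniform signs. By Fatou's lemma, $\limsup_ap_a(\sigma)\ge1/4$ for some $\sigma$. Since $4^{-a}/e_{T_a}\to\infty$, the error is not $O_p(e_T)$ for this $\sigma$.
\end{proof}

\end{document}
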